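# On the Shape of the Learning Curve in Nearest Neighbor Discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract**—The probability of error $R_n$ of the nearest neighbor rule converges for every distribution on $\mathbb R^d\times\{0,1\}$, but at no guaranteed rate. We ask what it can do before it converges. For the Euclidean distance it can do almost anything: in four dimensions, with zero Bayes risk, it can follow any prescribed continuous curve with values in $[0,\frac12]$.

An arbitrarily small random linear change of coordinates rules this out. For every norm and *all* distributions, $K$ successive changes of $R_n$ then add up to $O(\sqrt{K\log K})$ on the average, even if the sample sizes are picked after the coordinates. This is sharp up to the logarithm. Both results carry over to the conditional probability of error, which converges almost surely for all distributions.

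**Index Terms**—Distribution-free inequality, inequality of Cover and Hart, learning curve, nearest neighbor rule, probability of error, variation.

## I. Introduction

Consider independent copies $(X_1,\theta_1),(X_2,\theta_2),\dots$ of a pair $(X,\theta)$ in $\mathbb R^d\times\{0,1\}$. Fix a norm $\|\cdot\|$ and an invertible matrix $A$. The nearest neighbor rule estimates $\theta$ by the label $\theta_{(1)}$ of the point $X_{(1)}$ that minimizes $\|A(X_i-X)\|$ over $i\le n$, with ties going to the smallest index. Put

$$L_n(A)=P\{\theta_{(1)}\ne\theta\mid X_1,\theta_1,\dots,X_n,\theta_n\},\qquad R_n(A)=E\{L_n(A)\}.$$

The sequence $R(A)=(R_n(A))_{n\ge1}$ is the *learning curve*. Let $\mu$ be the law of $X$, let $\eta(x)=P\{\theta=1\mid X=x\}$, and let $R^*$ be the Bayes risk. Cover and Hart [7] proved under continuity conditions that

$$R_n(A)\to 2E\{\eta(X)(1-\eta(X))\}\le 2R^*(1-R^*).\tag{1}$$

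Stone [16] and Devroye [8] removed the conditions, and Pestov [14] has identified the complete separable metric spaces in which this can be done.

No quantitative form of (1) that is valid for all distributions seems to be known. The convergence can be arbitrarily slow [6], [9, Ch. 7], and $R_n$ need not decrease [9, Sec. 6.8]; see also the survey [17]. Martingales and ergodic averages have no rate either, but they obey universal bounds on the *number* of their fluctuations [12], [13]. Such bounds are known for averages over balls when the measure is doubling and balls have small boundaries [19]. An arbitrary $\mu$ has neither property.

We show that the Euclidean learning curve obeys no such bound when $d\ge2$, and that rescaling the coordinates does not help. For a generic linear change of coordinates, however, a nearly optimal bound holds with no condition on the distribution.

## II. The Basic Theorem

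For a sequence $a=(a_n)$, define

$$V_K(a)=\sup\sum_{i=1}^K|a_{n_i}-a_{m_i}|,$$

where the supremum is over $m_1<n_1\le m_2<n_2\le\cdots\le m_K<n_K$. Write $|\cdot|$ for the Euclidean norm and its operator norm, and let

$$G=\{A:|A-I|\le\tfrac12\}.$$

The letter $C$ stands for constants that depend only upon $d$ and $\|\cdot\|$.

*Theorem 1:* Let $A$ be uniformly distributed on $G$. For every norm, every distribution of $(X,\theta)$ and every $K\ge2$,

$$E\{V_K(R(A))\}\le C\sqrt{K\log K}.\tag{2}$$

Conversely, for every $K$ there is a distribution with $V_K(R(A))\ge c\sqrt K$ for all $A\in G$, where $c>0$ is an absolute constant.

The proof is prepared in Section V and completed in the Appendix.

*Remark 1:* The supremum is inside the expectation. Thus the probability that the curve has $K$ successive fluctuations of size at least $\epsilon$ is at most $C\epsilon^{-1}\sqrt{(\log K)/K}$. For most $A$, there are $O(\epsilon^{-2}\log(1/\epsilon))$ such fluctuations altogether. The theorem does not say when they occur, and we have not decided whether the logarithm is needed.

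*Remark 2:* If $A$ is uniform on a smaller neighborhood of $I$, then (2) holds with $C$ multiplied by the ratio of the volumes. The result is therefore in the spirit of smoothed analysis [15], except that the data are left untouched.

*Remark 3:* Among nonoverlapping increments, the $K$th largest is at most $V_K/K$. Hence, for $q>2$,

$$E\Big\{\sup_{n_0<n_1<\cdots}\Big(\sum_i|R_{n_{i+1}}(A)-R_{n_i}(A)|^q\Big)^{1/q}\Big\}\le\sum_{j\ge0}2^{j/q-j}E\{V_{2^j}(R(A))\}\le C_q,$$

with $C_q$ independent of the distribution. Applying this to $A_0X$ for countably many $A_0$, we see that the learning curve has finite $q$-variation for almost every matrix $A$.

## III. Learning Curves of Prescribed Shape

In this section $\|\cdot\|$ is Euclidean. Let $\Delta=[0,\frac12]$ if $d\ge4$, and $\Delta=[\frac14,\frac38]$ if $d=2$ or $3$.

*Theorem 2:* For every $\epsilon>0$ there is an $n_0$ with the following property. Given a continuous $\varphi:[0,1]\to\Delta$ and a sufficiently large $N$, there is a distribution with $R^*=0$, for which $X$ has a smooth density of compact support, such that

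$$\Big|R_n(A)-\varphi\Big(\frac{\log n}{\log N}\Big)\Big|\le\epsilon,\qquad n_0\le n\le N,$$

simultaneously for $A=I$ and all other diagonal $A\in G$.

*Note:* Chen *et al.* [5] prescribe the ascents and descents of the risk of linear regression as features are added. Here the dimension and the distribution stay fixed while the sample grows. For $d=1$ the rule does not depend upon $A$, so Theorem 1 excludes a result of this kind.

*Proof:* First let $d\ge4$. Fix $H$ and $S\subseteq\{1,\dots,H\}$. Write each index $0\le j<2^H$ with $H$ binary digits, the most significant first, and obtain $\pi(j)$ by flipping the digits whose positions are in $S$. Label four coordinates by $(\alpha,\beta)\in\{-1,1\}^2$, set the others to zero, and define

$$a_j=\big(6^{-\alpha j+\beta\pi(j)}\big)_{\alpha,\beta},\qquad b_j=\big(\alpha\beta\,6^{\alpha j-\beta\pi(j)}\big)_{\alpha,\beta}.$$

For diagonal $A\in G$, the products $Aa_j\cdot Aa_k$ and $Ab_j\cdot Ab_k$ are positive. If $j\ne k$, one term of $Aa_j\cdot Ab_k$ is at least $36/9$ times as large as each of the other three in absolute value. This product therefore has the sign of $(k-j)(\pi(j)-\pi(k))$. It is positive exactly when the first digit at which $j$ and $k$ differ is in $S$.

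Place equal atoms at the points $\rho^{2j}a_j$, with label 0, and $\rho^{2j+1}b_j$, with label 1. For two atoms $x=\rho^pv$ and $y=\rho^qv'$,

$$|A(x-y)|^2-|Ax|^2=\rho^{2q}|Av'|^2-2\rho^{p+q}Av\cdot Av'.$$

Call $y$ *visible* from $x$ if its index is larger and $Av\cdot Av'>0$. For small $\rho$, among the atoms whose index differs from that of $x$, the visible ones are strictly the closest to $x$, and they come in order of increasing $q$.

Take an equal mixture of $m$ such configurations, far apart, with sets $S_1,\dots,S_m$. Replace the atoms by smooth bumps so small that these strict comparisons are preserved for all diagonal $A\in G$. Then $R^*=0$.

Let $H=\lceil\log_2N\rceil+T$, where $T\ge2$. For $2^T\le n\le N$, put $i_0=\lfloor\log_2n\rfloor-T$ and $i_1=i_0+2T$. Let $j$ be the index of $X$. Within the configuration of $X$, the following hold except with probability $O(m2^{-T})$.

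1. No sampled index shares its first $i_1$ digits with $j$.
2. Some sample point of the same type ($a$ or $b$) as $X$ has a larger index with the same first $i_0$ digits.
3. The first index that carries a visible sample point carries only one sample point.

Indeed, let $p=1/(m2^{H+1})$ be the mass of a bump. The three failure probabilities are at most

$$n2^{-i_1},\qquad 2^{i_0-H}\sum_{t\ge0}e^{-npt},\qquad 2n^2p^2\sum_{t\ge0}e^{-(n-2)pt}.$$

If $S_l$ misses $(i_0,i_1]$, the nearest neighbor then has the type of $X$. If $S_l$ contains $(i_0,i_1]$, it lies at the first sampled index after $j$, and by symmetry its type is a fair coin. The risk in configuration $l$ is thus $0$ or $\frac12$, respectively, up to $O(m2^{-T})$.

Let $S_l=\{i\le H:2\varphi(\min(1,i/\log_2N))>l/m\}$. By uniform continuity, for large $N$ all but three configurations fall under one of the two cases. The fraction in the second case is $2\varphi(\log n/\log N)+O(1/m)$. The total error is $O(1/m+m2^{-T})$, and it remains to choose $m$ and then $T$.

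For $d=2,3$, use $a_j=(6^{\pi(j)},6^{-\pi(j)})$ and $b_j=(6^{-\pi(j)},-6^{\pi(j)})$. Replace each $b$-atom by two disjoint bumps of equal mass and opposite labels. Visibility from an $a$-atom is as before, so the error there is $0$ or $\frac14$ in the two cases. At a $b$-atom, on events 1–3, the label of the neighbor does not depend upon which of the two bumps contains $X$, so the error is $\frac12$. The two values of the risk are now $\frac14$ and $\frac38$, and we replace $2\varphi$ by $8\varphi-2$. ∎

## IV. The Conditional Probability of Error

Wagner [18] and Fritz [10] obtained the almost sure convergence of $L_n$ under continuity conditions. Devroye [8] obtained convergence in probability for all nonatomic $\mu$. A standard concentration argument gives the following.

*Theorem 3:* For every $A\in G$ and every distribution, $L_n(A)$ converges almost surely, and

$$E\{V_K(L(A)-R(A))\}\le C\sqrt K.$$

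If $\mu$ has no atoms, the limit is the one in (1), and

$$E\Big\{\sup_{n\ge m}|L_n(A)-R_n(A)|^4\Big\}\le C/m.$$

*Remark 4:* Hence (2) holds for the random sequence $L(A)$ when $A$ is independent of the data. Likewise, for a suitable $n_0$, the conclusion of Theorem 2 holds for $L_n(I)$ with probability at least $1-\epsilon$.

## V. Lemmas Needed to Prove Theorem 1

We shall write $R_n$ in terms of averages of $\eta$ over balls of mass about $1/n$. As long as the radius of the ball keeps shrinking, these averages can be compared with a martingale (Lemmas 2 and 3). The difficulty, which Theorem 2 exploits, is that the mass can shrink enormously while the radius hardly moves. In that case the ball usually has nearly all of its mass close to one point (Lemma 6). There it acts like a half-space with a random normal (Lemmas 5 and 7). For each fixed normal, averages over half-spaces fluctuate little (Lemma 4). The proofs are in the Appendix.

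Put $f=2\eta-1$, and let $f_Q$ be its $\mu$-average over a set $Q$. Cubes of measure zero are ignored, and the center $x$ of a ball always lies in the support of $\mu$. Let $B(x,r)$ be the closed Euclidean ball. Fix $\kappa\ge2$ with $|v|/\kappa\le\|Av\|\le\kappa|v|$ for all $A\in G$.

For $0<u<1$, let $r_u(x)$ be the least $r$ with $\mu\{y:\|A(y-x)\|\le r\}\ge u$. Let $h_{x,u}$ equal 1 inside this ball and 0 outside it, and let it be constant on the boundary, so that $\int h_{x,u}\,d\mu=u$. Define

$$m_u(x)=\frac1u\int h_{x,u}f\,d\mu.$$

A *scale* is an integer power $s$ of 2. We say that $u$ has scale $s$ at $x$ if $s\le r_u(x)<2s$. Put

$$B^-(x,s)=B(x,s/(2\kappa)),\qquad B^+(x,s)=B(x,4\kappa s).$$

If $u$ has scale $s$ at $x$, then $h_{x,u}$ is 1 on $B^-(x,s)$ and 0 outside $B(x,2\kappa s)$.

We use $p=2d+1$ shifted systems of half-open dyadic cubes, a familiar device (see [4]). In system $j$, the cubes of side $2^k$ have their vertices in $2^k(\mathbb Z+a/p)^d$, where $2^ka\equiv j\pmod p$. A set of diameter less than $2^k/p$ is split by the cubes of side $2^k$ in at most $d$ systems. Thus any two such sets, with possibly different $k$, are both unsplit in some system.

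Fix a power $\Lambda$ of 2 that is large in terms of $d$ and $\kappa$. In a given system, a *cube of scale $s$* is a cube $Q$ of side $s/\Lambda$, and $Q^+$ is its ancestor of side $\Lambda s$. Let $Q(x,s)\subseteq B^-(x,s)$ be the cube of scale $s$ containing $x$. The system *fits* $(x,s)$ if $B^+(x,s)\subseteq Q(x,s)^+$. Any two pairs $(x,s)$ and $(x,s')$ are fitted by a common system.

In Lemmas 1–4, $\lambda>0$ is arbitrary. Lemma 1 is a variant of Bombieri's form of Bessel's inequality [1], and Lemma 2 is the usual stopping argument for martingale jumps (compare [12], [13]).

*Lemma 1:* Let countably many $\psi_\alpha\in L^2(\mu)$ have weights $p_\alpha\ge0$ and scales $s_\alpha$. If

$$\sum_{\beta:\,s_\beta\le s_\alpha}p_\beta|\langle\psi_\alpha,\psi_\beta\rangle|\le C\quad\text{for all }\alpha,\tag{3}$$

then $\sum_\alpha p_\alpha(|\langle f,\psi_\alpha\rangle|-\lambda)_+\le C/\lambda$.

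*Lemma 2:* In each system,

$$\int\sup\sum_i\big(|f_{Q_i}-f_{Q_i'}|-2\lambda\big)_+\,\mu(dx)\le1/\lambda,$$

where the supremum is over finite chains $Q_1\supseteq Q_1'\supseteq Q_2\supseteq\cdots$ of cubes containing $x$.

For a cube $Q$ of scale $s$, let $\omega(Q)$ be the supremum of $|m_u(x)-f_{Q^+}|$ over all $x\in Q$ for which the system fits $(x,s)$, all $A\in G$, and all $u$ of scale $s$ at $x$. An empty supremum is 0.

*Lemma 3:* In each system, $\sum_Q\mu(Q)(\omega(Q)-\lambda)_+\le C/\lambda$.

Comparison with a dyadic martingale is the method of [12]. The idea that an arbitrary measure cannot stay near spheres at many scales appears in Hochman [11].

Next fix a unit vector $\ell$. For a cube $P$ and $0<u\le\mu(P)$, let $g_{P,u}$ be the function with integral $u$ that vanishes off $P$ and, for some $c$, is 1 on $P\cap\{\ell\cdot y>c\}$, 0 on $P\cap\{\ell\cdot y<c\}$, and a constant in $[0,1]$ on the rest of $P$. Put

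$$a_P(u)=\frac1u\int g_{P,u}f\,d\mu.$$

A pair $(Q,P)$ of cubes of scale $s$ is *admissible* for $\ell$ if $P\subseteq Q^+$ and

$$s/(4\kappa^3)\le\ell\cdot(x-y)\le4\kappa s\qquad(x\in Q,\ y\in P).\tag{4}$$

For such a pair, let $F(Q,P,\ell)$ be the supremum of $\sum_i(|a_P(u_i)-a_P(v_i)|-\lambda)_+$ over finite families of nonoverlapping intervals $[v_i,u_i]\subseteq[\mu(Q),\mu(P)]$. For other pairs, put $F=0$.

*Lemma 4:* For each system and each $\ell$, $\sum_{Q,P}\mu(Q)F(Q,P,\ell)\le C/\lambda$.

For $v\ne0$, let $\ell(v)$ be the unit vector along the gradient of $\|A\cdot\|$ at $v$. It exists for almost every $A$, and

$$\ell(v)\cdot v\ge|v|/\kappa^2.\tag{5}$$

*Lemma 5:* For fixed $v\ne0$, the vector $\ell=\ell(v)$ has a density on the unit sphere that is at most $C$. If $y\ne y'$ and $|y|,|y'|\le\varepsilon|v|$, then

$$P\{\|A(v-y)\|\le\|A(v-y')\|,\ \ell\cdot y\le\ell\cdot y'\}\le C\sqrt\varepsilon.$$

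As in [16], divide $\mathbb R^d\setminus\{0\}$ into $\gamma$ Borel cones, in each of which unit vectors differ by at most $1/(4\kappa^2)$. For $x\ne y$, let

$$T(x,y)=\{x':x'-y\text{ lies in the cone of }x-y,\ |x'-y|\le|x-y|\}.$$

By the triangle inequality, each point of $T(x,y)$ is strictly closer to $x$ than $y$ is, both for $|\cdot|$ and for every $\|A\cdot\|$ with $A\in G$. For $0<w\le1$, put

$$W_w(x)=\{y\ne x:\mu(T(x,y))\le2w\},\qquad\varepsilon(x,s,w)=\mu(B^-(x,s))/w.$$

Let $z(x,s)$ be the vector of smallest coordinate medians of $\mu$ restricted to $B^+(x,s)$. None of these objects depends upon $A$.

*Lemma 6:* Let $0<\delta\le\frac12$. For each $w$ there is a set $E_w$, with $\mu(E_w)\le C\delta$, such that every $x\notin E_w$ satisfies $\mu(W_w(x))\le w/\delta$ and

$$\mu\big(B^+(x,s)\setminus B(z(x,s),\varepsilon s)\big)\le\delta w\tag{6}$$

for all scales $s$ with $\varepsilon=\varepsilon(x,s,w)\le\delta^{14}$.

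Let $w(u)$ be the largest power of 2 not exceeding $u$.

*Lemma 7:* Let $\delta$ be small in terms of $d$ and $\kappa$. For each $(x,s)$ there are a system and a cube $P$ of scale $s$ in it, neither depending upon $A$, and a set $\Omega(x,s)\subseteq G$ of probability at most $C\delta^3$, with the following property.

Suppose that $A\notin\Omega(x,s)$, that $u$ has scale $s$ at $x$, that $x\notin E_{w(u)}$, and that $\varepsilon(x,s,w(u))\le\delta^{14}$. Put $Q=Q(x,s)$ and $\ell=\ell(x-z(x,s))$. Then $(Q,P)$ is admissible for $\ell$, $\mu(Q)\le(1-\delta)u\le\mu(P)$, and

$$|m_u(x)-a_P((1-\delta)u)|\le8\delta.$$

*Lemma 8:* If $K$ is large in terms of $d$ and $\kappa$, and $1\le J\le K$, then

$$E\Big\{\sup\sum_{i=1}^J\int|m_{u_i}-m_{v_i}|\,d\mu\Big\}\le C\sqrt J,$$

where the supremum is over $0<v_i\le u_i<1$ with $u_{i+1}\le v_i/(2K^{14})$.

## Appendix

*Proof of Lemma 1:* Take finitely many $\alpha$ with $|\langle f,\psi_\alpha\rangle|>\lambda$, and let $t$ be their total weight. For any signs, (3) gives $\|\sum\pm p_\alpha\psi_\alpha\|_2^2\le2Ct$. Since $\|f\|_2\le1$, their contribution is at most $\sqrt{2Ct}-\lambda t\le C/(2\lambda)$. ∎

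*Proof of Lemma 2:* By monotone convergence we may use finitely many generations of cubes. The averages over the successive cubes containing $X$ form a martingale bounded by 1. Stop it each time that it has moved by at least $\lambda$ from its last stopped value, and let $D_j$ be the completed increments. Every value is within $\lambda$ of the last stopped value. The supremum is therefore at most $\sum|D_j|\le\lambda^{-1}\sum D_j^2$, and $E\{\sum D_j^2\}\le1$. ∎

*Proof of Lemma 3:* Let $x$, $A$ and $u$ be as in the definition of $\omega(Q)$, and write $h=h_{x,u}$. Summing over the cubes $P\subseteq Q^+$ of scale $s$, we have

$$m_u(x)-f_{Q^+}=\sum_P\frac{\int_Ph\,d\mu}{u}(f_P-f_{Q^+})+\sum_P\langle f,\psi_P\rangle,\qquad\psi_P=\frac{(h-h_P)I_P}{u}.\tag{7}$$

Here $I_P$ is the indicator of $P$ and $h_P$ is the average of $h$ over $P$.

Since $u\ge\mu(Q)$, Jensen's inequality bounds the square of the first sum by

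$$\sigma(Q)^2=\frac1{\mu(Q)}\sum_P\mu(P)(f_P-f_{Q^+})^2.$$

Orthogonality of martingale differences gives $\sum_Q\mu(Q)\sigma(Q)^2\le C$. This suffices for the first sum, because $(\sigma-\lambda)_+\le\sigma^2/\lambda$.

The second sum has a bounded number of terms. After changing $\lambda$ by a constant factor, we may therefore fix $e\in\mathbb Z^d$ and consider only $P=Q+(s/\Lambda)e$. By splitting the scales into finitely many classes, we may also assume that distinct scales differ by a factor of at least $\Lambda^2$. For each $Q$ make any one choice of $x$, $A$ and $u$, and call the resulting function $\psi^Q$. It is enough to verify (3) with weights $\mu(Q)$.

Each $\psi^Q$ has mean zero, $\|\psi^Q\|_1\le2$ and $|\psi^Q|\le1/u$. Suppose that $Q'$ has scale $s'\le s$ and $\langle\psi^Q,\psi^{Q'}\rangle\ne0$. If $s'=s$, then $Q'=Q$, which has mass at most $u$.

Otherwise $P'\subset P$ and $h$ is not constant on $P'$. So $P'$ contains a point $y$ with $\|A(x-y)\|=r$, where $r=r_u(x)\in[s,2s)$. For any $x'\in Q'$, the vectors $(x-y)/s$ and $(x'-y)/s'$ are both within $\sqrt d/\Lambda$ of $-e/\Lambda$. Thus $x-x'$ differs from $(1-s'/s)(x-y)$ by at most $2\sqrt d\,s'/\Lambda$, and

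$$s'/2\le r-\|A(x-x')\|\le3s'.$$

These cubes $Q'$ therefore lie in $\{h=1\}$, and each point belongs to at most three of them. The left side of (3) is at most $(u+3u)(2/u)=8$, and Lemma 1 applies. ∎

*Proof of Lemma 4:* As above, assume that $P=Q+(s/\Lambda)e$ for a fixed $e$, and that distinct scales differ by a factor of at least $\Lambda^2$. For each admissible pair choose a family of intervals. To an interval $[v,u]$ attach the function $g_{P,u}/u-g_{P,v}/v$, with weight $\mu(Q)$. It suffices to verify (3) with $\psi_\alpha$ replaced by a single function $g_{P,u}/u$, where $u\ge\mu(Q)$. Let $c$ be its threshold.

Only pairs $(Q',P')$ with $P'\subseteq P$ matter. On $P'$, the function $g_{P,u}$ is nondecreasing in $\ell\cdot y$. Hence

$$u'\mapsto\langle g_{P,u},g_{P',u'}\rangle/u'$$

is monotone, with values in $[0,1]$. All the intervals of $(Q',P')$ together thus contribute at most $\mu(Q')/u$. They contribute nothing unless $P'$ meets $\{\ell\cdot y=c\}$.

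If $P'=P$, then $\mu(Q')=\mu(Q)\le u$. If $P'$ has scale $s'<s$ and meets this hyperplane, then $Q'\subseteq Q'^+\subseteq P$, and (4) gives

$$s'/(4\kappa^3)\le\ell\cdot x'-c\le4\kappa s'\qquad(x'\in Q').$$

These cubes $Q'$ lie in $\{g_{P,u}=1\}$ and have bounded overlap. Their masses add up to at most $Cu$, which proves (3). ∎

*Proof of Lemma 5:* Assume that $|v|=1$ and $\varepsilon\le1$. Let $t=Av$, and let $A'$ be the restriction of $A$ to $v^\perp$. The law of $(t,A')$ is at most $C$ times Lebesgue measure on a bounded product set.

Let $\phi$ be the gradient of $\|\cdot\|$ at $t$. Both $|\phi|$ and $\|t\|$ lie between positive constants. The gradient of $\|A\cdot\|$ at $v$ is $A^T\phi$. Its component along $v$ is $\|t\|$. Its component in $v^\perp$ is $A'^T\phi$, which for fixed $t$ has a bounded density on a bounded set under the dominating measure. Projecting radially onto the sphere gives the first claim.

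Let $\xi$ be a subgradient of $\|\cdot\|$ at $t-Ay'$. On the event in question, convexity gives $\xi\cdot A(y'-y)\le0$, and so

$$0\le\ell\cdot(y'-y)\le C|\xi-\phi|\,|y'-y|.\tag{8}$$

The function $\chi(a)=\|t+a\|-\|t\|-\phi\cdot a$ is convex and nonnegative. It has the subgradient $\xi-\phi$ at a point of $B(0,2\varepsilon)$. With $\tau=3\varepsilon\sqrt d$ and the coordinate vectors $e_i$,

$$\varepsilon|\xi-\phi|\le\max_{|a|\le3\varepsilon}\chi(a)\le\sum_{i=1}^d\big(\|t+\tau e_i\|+\|t-\tau e_i\|-2\|t\|\big).$$

The integral of the $i$th term along a bounded segment parallel to $e_i$ is $O(\tau^2)$, because the norm is Lipschitz. Hence $E|\xi-\phi|\le C\varepsilon$, and $|\xi-\phi|\le\sqrt\varepsilon$ except with probability $C\sqrt\varepsilon$. In that case (8) confines $\ell$ to a fixed band of width $C\sqrt\varepsilon$. By the first claim, this has probability at most $C\sqrt\varepsilon$. ∎

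*Proof of Lemma 6:* For fixed $y$, the sets $T(x,y)$ belonging to one cone are nested, and $x\in T(x,y)$. Hence $\mu\{x:y\in W_w(x)\}\le2\gamma w$. By Fubini's theorem and Markov's inequality, $\mu(W_w(x))\le w/\delta$ outside a set of measure $2\gamma\delta$.

For (6) we need a counting fact of the kind used for well-separated pairs [3]. Fix one system, an integer $i\ge1$, and $m$ points. *There are at most $Cmi$ cubes $Q$ such that, with $s$ the scale of $Q$, two of the points lie within $4\kappa s$ of $Q$ and are at least $2^{-i-1}s/\sqrt d$ apart.*

To see this, choose maximal $2^k$-separated subsets of the points that increase as $k$ decreases. When $2^k$ is a small fixed multiple of $2^{-i}s$, the two points have distinct representatives, both within $Cs$ of $Q$. When $2^k$ is a large fixed multiple of $s$, these representatives cannot both be present. So one of them first appears at a level in between. A given point plays this role for at most $Ci$ scales, and for at most $C$ cubes of each scale. This proves the count.

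Now suppose that (6) fails for $(x,s)$, with $2^{-i-1}<\varepsilon\le2^{-i}$. For some coordinate $j$ and some sign, the part of $B^+(x,s)$ where $\pm(y_j-z_j)>\varepsilon s/\sqrt d$ has mass at least $\delta w/(2d)$. Since $z_j$ is a median, so does the part where $\pm(y_j-z_j)\le0$.

A sample of $m=\lceil4d/(\delta w)\rceil$ points from $\mu$ meets both parts with probability greater than $\frac12$, and then $Q(x,s)$ is among the cubes just counted. Taking expectations, we find that there are at most $Ci/(\delta w)$ such cubes $Q(x,s)$. Each has mass at most $\mu(B^-(x,s))\le2^{-i}w$. The set on which (6) fails therefore has measure at most

$$\frac C\delta\sum_{i:\,2^{-i-1}<\delta^{14}}i2^{-i}\le C\delta.\qquad∎$$

*Proof of Lemma 7:* Write $z=z(x,s)$. Take the first system that fits $(x,s)$ and in which $B(z,\delta^{14}s)$ lies in a single cube $P$ of scale $s$.

Suppose that $u$ satisfies the hypotheses for some $A$, and write $w=w(u)$, $\varepsilon=\varepsilon(x,s,w)$ and $h=h_{x,u}$. Of the mass $u\ge w$ of $h$, at most $\varepsilon w$ lies in $B^-(x,s)$. By (6), at most $\delta w$ lies outside $B(z,\varepsilon s)$. So $B(z,\varepsilon s)$ meets $B(x,2\kappa s)\setminus B^-(x,s)$, and

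$$s/(3\kappa)\le|x-z|\le3\kappa s.\tag{9}$$

If (9) is false, there is nothing to prove. We assume it from now on.

We first define $\Omega(x,s)$. For each power $w\le1$ of 2 with $x\notin E_w$ and $\varepsilon=\varepsilon(x,s,w)\le\delta^{14}$, let $S_w=W_w(x)\cap B(z,\varepsilon s)$. Let $D_w$ be the $\mu\times\mu$-measure of the pairs of distinct points $y,y'\in S_w$ with

$$\|A(x-y)\|\le\|A(x-y')\|,\qquad\ell\cdot y\le\ell\cdot y'.\tag{10}$$

The set $S_w$ does not depend upon $A$, so Lemmas 5 and 6 give $E\{D_w\}\le C\sqrt\varepsilon\,w^2/\delta^2$. Let $\Omega(x,s)$ be the event that $\ell$ is undefined or that $D_w>\delta^2w^2$ for one of these $w$. The values of $\varepsilon$ belong to a geometric progression. Hence this event has probability at most $C\delta^{-4}\delta^7=C\delta^3$.

Now let $A\notin\Omega(x,s)$ and return to $u$. By (5), (9) and the choice of $\Lambda$, the pair $(Q,P)$ is admissible, $P\subseteq B^+(x,s)$, and

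$$\ell\cdot(x-y)\ge|x-y|/(2\kappa^2)>0\qquad(y\in P).\tag{11}$$

Also $\mu(Q)\le\varepsilon w\le(1-\delta)u\le u-\delta w\le\mu(P)$. Put $g=g_{P,(1-\delta)u}$.

We claim that $h$ and $g$ vanish on $P\setminus W_w(x)$. Let $y\in P$. If $h(y)>0$, then $h=1$ on $T(x,y)$, so $\mu(T(x,y))\le u<2w$. If $g(y)>0$, then (11) shows that every $x'\in T(x,y)$ has $\ell\cdot x'>\ell\cdot y$. Thus

$$T(x,y)\subseteq\{g=1\}\cup(B^+(x,s)\setminus P),$$

and this set has mass at most $(1-\delta)u+\delta w<2w$. The claim follows. By (6), each of $h$ and $g$ now has mass at most $\delta w$ outside $S_w$.

Let $a$ and $b$ be the integrals over $S_w$ of $(h-g)_+$ and $(g-h)_+$. Then $|a-b|\le3\delta w$. If $y,y'\in S_w$ satisfy $h(y)>g(y)$ and $g(y')>h(y')$, they are distinct and satisfy (10). Hence $ab\le D_w\le\delta^2w^2$, and so $a+b\le5\delta w$. Therefore $\int|h-g|\,d\mu\le7\delta u$, which gives the stated bound. ∎

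*Proof of Lemma 8:* Put $\delta=1/K$ and $\lambda=J^{-1/2}$. Call a scale $s$ *active* at $x$ if $\omega(Q(x,s))\ge\delta$ in some system. This notion does not depend upon $A$. By Lemma 3 with $\delta/2$ in place of $\lambda$, the mean number of active scales is at most $C/\delta^2$. Let $\Omega(x)$ be the union of the sets $\Omega(x,s)$ over the active scales. Then

$$\int P\{A\in\Omega(x)\}\,\mu(dx)\le C\delta.\tag{12}$$

Fix $A$ and the numbers $u_i,v_i$, and put $d_i(x)=|m_{u_i}(x)-m_{v_i}(x)|\le2$. The terms with $r_{v_i}(x)=0$ contribute at most 2, since $d_i(x)=0$ when $r_{u_i}(x)=0$ as well. Call a remaining index $i$ *inner* at $x$ if $i<J$ and $u_i,v_i,u_{i+1}$ have the same scale at $x$. Otherwise call it *outer*.

For an outer index, let $s$ and $s'$ be the scales of $u_i$ and $v_i$, and take a system that fits both $(x,s)$ and $(x,s')$. With $Q=Q(x,s)$ and $Q'=Q(x,s')$,

$$d_i(x)\le\omega(Q)+\omega(Q')+|f_{Q^+}-f_{Q'^+}|.$$

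Each scale occurs at most three times here, and the ranges of scales do not overlap. By Lemmas 2 and 3, summed over the systems, the outer indices contribute at most $4J\lambda+C/\lambda$ to the integral.

Among the inner indices, those of inactive scale have $d_i(x)\le2\delta$. Those with $x\in E_{w(u_i)}\cup E_{w(v_i)}$ contribute at most $CJ\delta$ to the integral, by Lemma 6. The points $x$ with $A\in\Omega(x)$ contribute at most $2J\mu\{x:A\in\Omega(x)\}$.

Consider any other inner index, of scale $s$. We have

$$\mu(B^-(x,s))\le u_{i+1}\le\delta^{14}v_i/2,$$

so Lemma 7 applies to both $u_i$ and $v_i$, with the same $Q$, $P$ and $\ell$. If there are $k$ such indices of scale $s$, their terms add up to at most $k(\lambda+16\delta)+F_{x,s}$. Here

$$F_{x,s}=F\big(Q(x,s),P,\ell(x-z(x,s))\big),$$

with the system and the cube $P$ of Lemma 7, and $F_{x,s}=0$ if $\ell$ is undefined.

Altogether, the sum in the lemma is at most

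$$C(1+J\lambda+J\delta+1/\lambda)+2J\mu\{x:A\in\Omega(x)\}+\int\sum_sF_{x,s}\,\mu(dx).$$

This bound does not involve the $u_i$ or the $v_i$. By (12), the second term has mean at most $C$. In the third term only $\ell$ depends upon $A$, and $\ell$ has a bounded density. Its mean is therefore at most

$$C\sum_{\text{systems}}\int\sum_{Q,P}\mu(Q)F(Q,P,\ell)\,d\ell\le C/\lambda$$

by Lemma 4. The total is at most $C\sqrt J$. ∎

*Proof of Theorem 1:* For (2) we may assume that $K$ is large. At the cost of one term, we may also assume that all sample sizes are at least 2.

Fix $A$ and $x$. By exchangeability, breaking ties at random does not change the law of $X_{(1)}$. The randomized probability integral transform turns the distances $\|A(X_i-x)\|$ into independent uniform variables $U_i$ with $P\{U_i\le u\mid X_i\}=h_{x,u}(X_i)$. Write $U_{k:n}$ for their order statistics. Given $U_{2:n}=u$, the nearest neighbor has law $h_{x,u}\,d\mu/u$. Since $R_n=\frac12(1-E\{f(X)f(X_{(1)})\})$, it follows that

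$$R_n=E\{\Phi(U_{2:n})\},\qquad\Phi(u)=\frac12\Big(1-\int f\,m_u\,d\mu\Big).$$

Deleting one of $n+1$ uniform variables at random shows that

$$R_n-R_{n+1}=\frac2{n+1}E\{\Phi(U_{3:n+1})-\Phi(U_{2:n+1})\}.\tag{13}$$

Consider a sum as in the definition of $V_K$. For each of its $2K$ sample sizes, mark a block $[2^j,2^{j+1}]$ that contains it. The sum is at most the total variation of $R$ on the marked blocks, plus the absolute changes of $R$ across the gaps between them. This gives at most $4K$ terms, attached to nonoverlapping intervals $[2^a,2^b]$ with $a<b$.

Using (13) for the blocks, we see that each term is at most $2E|\Phi(U)-\Phi(U')|$. Here $U$ and $U'$ are second or third order statistics of samples with sizes in $[2^a,2^b]$. Each of them lies in $[2^{-b}/K,\,2^{-a}K]$ except with probability $4/K$. Discarding these exceptions costs at most $C$ in all.

Let $t=\lceil16\log_2K\rceil+2$, and split the terms into $t$ families by taking every $t$th one. Within a family, the ranges $[2^{-b}/K,\,2^{-a}K]$ are separated by a factor of at least $2K^{14}$. Also $2|\Phi(u)-\Phi(v)|\le\int|m_u-m_v|\,d\mu$. Each family is thus bounded by the supremum in Lemma 8, with $J=\lceil4K/t\rceil$. This holds for every choice of sample sizes, so

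$$E\{V_K(R(A))\}\le C+Ct\sqrt J\le C\sqrt{K\log K}.$$

For the converse it suffices to treat large $K$. We work on a line, where neither $A$ nor the norm matters. Let $D_1,\dots,D_K$ be independent and uniform on $\{0,\dots,M-1\}\cup\{4M,\dots,6M-1\}$. Put

$$X=\sum_i(20M)^{-i}D_i,\qquad\xi_i=I_{[D_i\ge4M]},\qquad f(X)=\sigma\Big(K^{-1/2}\sum_i\big(\xi_i-\tfrac23\big)\Big),$$

where $\sigma(t)=1/(1+e^{-t})$. Let $\xi_i'$ be the corresponding variables of the nearest neighbor. We compare the sample sizes $m_j=12(3M)^{j-1}$ and $n_j=m_j\lceil\sqrt M\rceil$, letting $M\to\infty$ with $K$ fixed.

At both sizes, with probability tending to 1, the gaps between the groups of digits force $\xi_i'=\xi_i$ for $i<j$. The expected number of sample points with given digits $D_1,\dots,D_j$ tends to 0. So, with probability tending to 1, the first $j$ digits already determine which sample point is nearest. In the limit, the $\xi_i'$ with $i>j$ are therefore independent copies of $\xi_1$, independent of everything else.

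At size $n_j$, we have $\xi_j'=\xi_j$ with probability tending to 1. At size $m_j$, consider the sample points that share $D_1,\dots,D_{j-1}$ with $X$. Their numbers in the two groups are asymptotically independent Poisson variables with means 4 and 8. Hence

$$E\{\xi_j'-\xi_j\mid D_1,\dots,D_{j-1}\}\ge\tfrac13e^{-4}(1-e^{-8})-\tfrac23e^{-8}-o(1)\ge\tfrac1{200}.$$

Let $Y$ and $Y'$ be the arguments of $\sigma$ for $X$ and for its neighbor, with the $j$th terms left out. Taylor's formula gives

$$2(R_{n_j}-R_{m_j})\ge\frac{E\{\sigma(Y)\sigma'(Y')\}}{200\sqrt K}-O(1/K)-o(1).$$

In the limit, $Y$ and $Y'$ are centered and have variances at most $2/9$. By Chebyshev's inequality, the expectation is bounded below by a positive absolute constant. Summing over $j\le K$ completes the proof. ∎

*Proof of Theorem 3:* Let $M_n$ be the part of $L_n$ due to the event $X\in\{X_1,\dots,X_n\}$. The prediction at a sampled point never changes, so $M_n$ is nondecreasing. It vanishes if $\mu$ has no atoms. Put $H_n=L_n-M_n$ and $Z_n=H_n-E\{H_n\}$. Then

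$$L_n-R_n=M_n-E\{M_n\}+Z_n.\tag{14}$$

For $n\ge2$, deleting the $i$th observation changes $H_n$ by at most $\mu(S_i)$, where $S_i$ is the set of points $x\notin\{X_j:j\ne i\}$ whose nearest neighbor is $X_i$. If $x\in S_i\setminus\{X_i\}$, then $T(x,X_i)$ contains no sample point.

These sets are nested within each cone. So the part of $S_i$ in one cone has mass greater than $t$ with probability at most $(1-t)^{n-1}$. The same holds for $S_i\cap\{X_i\}$. Hence $\|\mu(S_i)\|_4\le C/n$.

The martingale differences of $Z_n$ thus have $L^4$ norms at most $C/n$. The inequalities of Burkholder [2] and Minkowski give $E\{Z_n^4\}\le C/n^2$. Therefore

$$E\Big\{\sum_{n\ge m}Z_n^4\Big\}\le C/m,$$

and $Z_n\to0$ almost surely. By (1) and (14), this proves all claims except the one about $V_K$. For that, the monotone terms in (14) contribute at most 2, and Hölder's inequality gives

$$V_K(Z)\le2\sum_{n\le K}|Z_n|+2(2K)^{3/4}\Big(\sum_{n>K}Z_n^4\Big)^{1/4}.$$

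The right side has mean at most $C\sqrt K$. ∎
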